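# Beyond 1 − 1/e with Linear Queries: Cost Ratio Aware Subset Selection at Every Fixed Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing representative items within a budget is usually modeled as monotone submodular maximization under a knapsack constraint. Cheng and Tang asked how the ratio achievable with subquadratically many queries depends on the max/min cost ratio $r$ and the normalized budget $b$. They obtained $5/9-\varepsilon$ on part of the $(r,b)$-plane and $1/2-\varepsilon$ elsewhere. The best known near-linear guarantee is $1-1/e-\varepsilon$.

We show that for every fixed pair $(r,b)$, the best subquadratic ratio is $1-1/e+\Theta(1/b)$. A deterministic combinatorial algorithm attains this order for arbitrary costs with $O(n)$ queries, where the hidden constant is doubly exponential in a polynomial of $b$.

When the costs take $n^{o(1)}$ distinct values, or when $b<3$, we also characterize the exact threshold $\alpha^*(r,b)$. A randomized algorithm achieves $\alpha^*-\varepsilon$ with $n^{1+o(1)}$ queries, whereas $\alpha^*+\varepsilon$ requires $\Omega(n^2)$ queries. For $2<b<3$ and $\lfloor b/r\rfloor=1$, where a barrier at $1/2$ had been claimed, the threshold lies between $0.7040$ and $0.7052$.

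**Keywords:** submodular maximization; knapsack constraint; query complexity; cost ratio

## 1 Introduction

Summarizing data, placing sensors and seeding a network all require a valuable subset of limited total cost. Their common model is monotone submodular maximization under a knapsack constraint (SMK). We are given a ground set $V$ of size $n$, positive costs $c$, a budget $b$, and a value oracle for a non-negative monotone submodular function $f$. The task is to maximize $f(S)$ subject to $c(S)\le b$. Any set, feasible or not, may be queried.

Sviridenko [14] achieves the ratio $1-1/e$ with $O(n^5)$ queries. Feldman et al. [7] reduce this to $O(n^4)$, and Jiang et al. [9] to $O(n^2)$. The latter also prove that deterministic algorithms need $\Omega(n^{4/3})$ queries for this ratio when the budget grows with $n$.

Among faster algorithms, Li et al. [10] obtain $1/2-\varepsilon$ with linearly many queries. Ene and Nguyen [5] obtain $1-1/e-\varepsilon$ with $(1/\varepsilon)^{O(1/\varepsilon^4)}n\log n$ queries. Ratios above $1-1/e$ are known for other constraints of fixed rank. For a cardinality bound $k$, Nemhauser and Wolsey [11] show that the greedy ratio $1-(1-1/k)^k$ is the best possible with $O(n)$ queries. Filmus and Ward [8] give rank-dependent ratios for coverage over matroids.

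Cheng and Tang [4] normalize the costs to have minimum $1$ and maximum $r\le b$, and classify instances by $(r,b)$. Their Cost Ratio Aware (CRA) algorithm achieves $5/9-\varepsilon$ in three regions and $1/2-\varepsilon$ elsewhere, using $O((n/\varepsilon)\log(n/\varepsilon))$ queries. This leads to our question: *what is the best ratio achievable with $o(n^2)$ queries at a given point $(r,b)$?*

**Contributions.** Throughout, $(r,b)$ is fixed, $n$ grows, and $k:=\lfloor b\rfloor$.

We begin with hardness. We define a number $\alpha^*(r,b)\le 1-1/e+1/(ek)$ by linear programs. Exceeding it by any constant requires $\Omega(n^2)$ queries, even with randomization.

Our main algorithmic result is a deterministic combinatorial algorithm with ratio $1-1/e+c_0/k$, for an absolute constant $c_0>0$. It handles arbitrary costs and makes $2^{2^{\mathrm{poly}(k)}}n$ queries. The gain $c_0/k$ is optimal up to the constant, and some dependence of the query bound on $b$ is unavoidable by [9].

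We then give a randomized algorithm with ratio $\alpha^*(r,b)-\varepsilon$. It makes $O(D^kn\log n)$ queries if the costs take at most $D$ values, and $O(n\log^2n)$ queries for arbitrary costs if $b<3$. Finally, we evaluate $\alpha^*$ and show that it does depend on $r$.

These results contradict Theorem 2.1 of [4], which claims a barrier at $1/2$ when $\lfloor b/r\rfloor=1$. The function used in that proof is not submodular. In its notation, any third element $x$ gives $f(\ell^\star\mid\{x\})=0<1=f(\ell^\star\mid\{x,w^\star\})$.

## 2 Theoretical Results

Write $f(A\mid Y):=f(A\cup Y)-f(Y)$. Let $O$ be an optimal solution and let $f_{\max}:=\max_e f(\{e\})$. We may assume $f(\emptyset)=0$, since subtracting $f(\emptyset)$ only strengthens a guarantee, and $f_{\max}>0$. Then $|O|\le k$ and $f_{\max}\le f(O)\le kf_{\max}$. Ratios of randomized algorithms are in expectation.

### 2.1 Hardness Result

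We generalize the hidden-set construction of [11]. A *profile* is a vector $\pi\in[1,r]^p$ with $p\geq1$ and $\sum_i\pi_i\le b$. Let $F(\pi):=\{x\in\mathbb Z_{\ge0}^p:\pi\cdot x\le b\}$. We write $|x|:=\sum_i x_i$, and $\mathbf 1_i$ for the $i$-th unit vector.

Consider a ground set with infinitely many *ordinary* elements and one *hidden* element of each type $i\in[p]$. A finite set has *pattern* $(x,I)$ if it contains $x_i$ ordinary elements of type $i$ and exactly the hidden elements with types in $I$. A *table* is a function $g(x,I)\in[0,1]$ with two properties.

- **(T1)** The induced set function is monotone and submodular, $g(0,\emptyset)=0$, and $g(0,[p])=1$.
- **(T2)** $g(x,\{i\})=g(x+\mathbf 1_i,\emptyset)$ for all $x$ and $i$.

Thus a single hidden element looks ordinary. Define
$$\alpha(\pi):=\inf_{\text{tables }g}\ \max_{x\in F(\pi)}g(x,\emptyset),\qquad \alpha^*(r,b):=\min_\pi\alpha(\pi).$$
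The minimum exists because only finitely many sets $F(\pi)$ occur.

**Theorem 2.1.** *Fix $(r,b)$ and $\varepsilon\in(0,1)$. Any randomized algorithm with ratio $\alpha^*(r,b)+\varepsilon$ needs $\Omega(n^2)$ queries, even if the costs take at most $k+2$ values.*

*Proof.* Choose $\pi$ and $g$ with $\max_{F(\pi)}g(x,\emptyset)\le\alpha^*+\varepsilon/4$. Let $L:=\lceil4k/\varepsilon\rceil$ and $n':=\lfloor(n-2)/p\rfloor$. Create $n'$ elements of each type $i$, with cost $\pi_i$. The remaining elements are dummies of costs $1$ and $r$. They fix the normalization, and we ignore them in all sets.

Hide one uniformly random element of each type, independently, and put
$$f(S):=\min\{1,\ g(\text{pattern of }S)+|S|/L\}.$$
This function is monotone and submodular, and its optimum is $1$. Define $f_0$ in the same way with every element treated as ordinary. By (T2), $f(S)=f_0(S)$ unless $|S|<L$ and $S$ contains two hidden elements. For a fixed $S$, this event has probability at most $(L/n')^2$.

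Fix the random bits of a $Q$-query algorithm and run it on $f_0$. Its output has $f_0$-value at most $\alpha^*+\varepsilon/2$. Except with probability $(Q+1)(L/n')^2$, the functions $f$ and $f_0$ agree on all its queries and on its output. Its expected value on $f$ is therefore at most $\alpha^*+\varepsilon/2+(Q+1)(L/n')^2$. Hence $Q=\Omega(n^2)$. □

**Lemma 2.2.** *$\alpha^*(r,b)\le1-(1-1/k)^k\le1-1/e+1/(ek)$.*

*Proof.* The case $k=1$ is trivial. Otherwise take $k$ unit costs, $q:=1-1/k$, and
$$g_0(x,I):=1-q^{|x|}(1-|I|/k).$$
An ordinary element has marginal gain $q^{|x|}(1-|I|/k)/k$, and a hidden element has marginal gain $q^{|x|}/k$. Both are non-negative and non-increasing, and they agree when $I=\emptyset$. So $g_0$ is a table. The second inequality follows from $q^{k-1}\ge1/e$. □

### 2.2 Proxy Search

Let $\kappa:=\max\{k,k_0\}$ for a sufficiently large absolute constant $k_0$, and let $T:=\kappa^4$. Algorithm 1 groups the elements by their marginal gains and keeps the cheapest element of each group. Replacing an optimal element by the cheapest element of comparable gain is an idea from [1, 5].

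**Algorithm 1** Proxy Search (PS)

```
1: call Search(∅, 1); return the best set recorded
2: procedure Search(C, j)
3:     if j > T then record all feasible subsets of C; return
4:     give each e ∈ V the signature (⌊T·f(e | A)/f_max⌋ : A ⊆ C)
5:     P ← one cheapest element of each signature
6:     for each P' ⊆ P with |P'| ≤ k do Search(C ∪ P', j + 1)
```

**Theorem 2.3.** *There is an absolute constant $c_0>0$ such that, for arbitrary costs, PS achieves the ratio $1-1/e+c_0/k$ with $2^{2^{\mathrm{poly}(k)}}n$ queries.*

The proof exhibits a random subset of one final set $C$. This subset is almost always feasible and has large expected value. Randomness is used only in the analysis. All $O(\cdot)$ constants in this subsection are absolute.

Let $h:=\min\{1,f/f(O)\}$, which is monotone and submodular, and let $u:=1-h$. For $\beta\subseteq O$ define
$$d_\beta(Y):=\sum_{o\in\beta}h(o\mid Y),\qquad w_\beta(Y):=u\bigl(Y\cup(O\setminus\beta)\bigr),\qquad \sigma(Y):=d_O(Y)-u(Y).$$
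Since $u(Y\cup O)=0$, submodularity gives
$$\sigma\ge0,\qquad d_\beta-\sigma\le w_\beta\le d_\beta.\tag{1}$$

Follow the branch that, at every depth, selects the representatives of the signatures of the elements of $O$. For $t\in(0,1]$, let the *proxy* $a(o,t)$ be the representative of $o$ at depth $\lceil tT\rceil$. Then $c(a(o,t))\le c(o)$. Moreover, $|h(a(o,t)\mid Y)-h(o\mid Y)|\le1/T$ whenever $Y$ consists of proxies from smaller depths.

We sample proxies in continuous time, in the style of the Poisson-clock argument of [2]. An arrival of *type* $o$ at time $t$ adds $a(o,t)$ to the current set. Arrivals come from two kinds of independent sources:

- A *slot* $s$ has a random type, possibly none. It arrives once, at an independent uniform time $\tau_s\in(0,1]$.
- A *clock* of type $o$ arrives as a Poisson process of rate $y_o$.

Let $Y_t$ be the set at time $t$, and let $Y_t^{-s}$ be the set obtained by ignoring slot $s$.

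**Lemma 2.4.** *Let $\Lambda$ be the number of slots plus the total clock rate. Then $\mathbb E\,u(Y_t)$ is continuous and piecewise smooth, and*
$$-\frac{d}{dt}\mathbb E\,u(Y_t)\ge\sum_{s,o}\Pr[s\text{ has type }o]\ \mathbb E\,h(o\mid Y_t^{-s})+\sum_o y_o\,\mathbb E\,h(o\mid Y_t)-\frac{\Lambda(\Lambda+1)}T.$$

*Proof.* Differentiate the law of each independent source in turn. Between consecutive multiples of $1/T$, this gives the two sums exactly, with $a(o,t)$ in place of $o$ in the marginal gains. An arrival has already occurred at the current depth with probability at most $\Lambda/T$. So replacing $a(o,t)$ by $o$ changes each expectation by at most $(\Lambda+1)/T$. The coefficients sum to at most $\Lambda$. □

Create one slot for each element of $O$. If each slot takes its own element as its type, the sample is always feasible. To gain more, we let slots share types within blocks of similar cost.

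Put $\mu:=1/121$. Given $N$, put $B:=N^{0.55}$ and $m:=\lceil N^{0.45}\rceil$. An *$N$-plan* consists of independent random types in $O$ for the slots, together with at most $B$ disjoint *blocks* $\beta\subseteq O$ of size at most $m$. Writing $R$ for the union of the blocks, we require:

- **(P1)** A slot in a block has a type uniform in that block. The other slots have types outside $R$.
- **(P2)** Each $o\in O$ is the type of at least $1-2N^{-1.01}$ slots in expectation.
- **(P3)** $h(R)\ge\mu$.
- **(P4)** With probability at least $1-N^{-2}$, the costs of the slots' types sum to at most $b$.

**Lemma 2.5.** *An $N$-plan exists for some $N\in[\sqrt\kappa,\kappa]$.*

*Proof.* Let $N_j:=\kappa^{0.995^j}$ for $0\le j\le120$. Then $\sqrt\kappa\le N_{120}\le\kappa^{0.55}$. We construct sets $O=O_0\supseteq\dots\supseteq O_{120}$ with $|O_j|\le N_j$.

Given $O_j$, use the parameters for $N=N_j$ and let $W:=\lceil N^{0.54}\rceil$. Sort $O_j$ by cost and cut it into runs of $m$ consecutive elements, leaving fewer than $m$ elements over. The *width* of a run is its largest cost minus its smallest cost. Call the $W$ widest runs *wide*, or all runs if there are fewer than $W$. Call the others *narrow*. Let $R_j$ be the union of the narrow runs and put $O_{j+1}:=O_j\setminus R_j$. Then $|O_{j+1}|\le(W+1)m\le N_{j+1}$.

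By subadditivity, one of the 121 sets $R_0,\dots,R_{119},O_{120}$ has $h$-value at least $\mu$. If it is $O_{120}$, take $N=\kappa$, make its elements singleton blocks, and let every slot keep its own type.

Otherwise $h(R_j)\ge\mu$ for some $j$. Take $N=N_j$ and use the narrow runs as blocks. There are exactly $W$ wide runs, which we number in increasing order of cost. Let $\ell:=\lceil N^{0.51}\rceil$ and
$$p_i:=N^{-0.98}(W-i)/W\quad\text{for }\ell<i\le W,\qquad p_i:=0\quad\text{otherwise}.$$
Each slot of wide run $i$ *moves* with probability $p_i$. A slot that moves takes as its type the element in the same position of wide run $i-\ell$. All other slots outside the blocks keep their own types.

Properties (P1) and (P3) hold by construction. An element of wide run $i$ has expected multiplicity $1-p_i+p_{i+\ell}\ge1-N^{-0.98}\ell/W$. Every other element has expected multiplicity $1$. This gives (P2).

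For (P4), let $\rho$ be the largest width of a narrow run. A moving slot passes $\ell-1$ entire wide runs, so it saves at least $(\ell-1)\rho$ in cost. The expected number of moves is $m\sum_ip_i\ge N^{0.01}/4$. Hence some slot moves except with probability $e^{-N^{0.01}/4}$.

The types of the block slots have total expected cost $c(R_j)$. Their cost is a sum of at most $N$ independent variables, each with range at most $\rho$. By Hoeffding's inequality, it exceeds its mean by more than $(\ell-1)\rho$ with probability at most $e^{-2(\ell-1)^2/N}$. The two failure probabilities sum to less than $N^{-2}$. □

**Lemma 2.6.** *Let $S_t$ be the set produced by the slots of an $N$-plan with $N\in[\sqrt\kappa,\kappa]$. Then $\mathbb E\,h(S_1)\ge1-1/e+\gamma$, where $\gamma:=\mu^4/(40000N)$.*

The gain arises because a slot that has not yet arrived cannot have reduced the marginal gains of its own block. We show that the reduction it would have caused cannot be negligible.

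*Proof.* Suppose the claim fails. We usually omit the argument $t$. Put
$$U:=\mathbb E\,u(S),\qquad \bar\sigma:=\mathbb E\,\sigma(S),\qquad Q_\beta:=\mathbb E\,d_\beta(S),\qquad Q:=\sum_\beta Q_\beta,\qquad \Phi(t):=\int_0^te^{x-t}Q(x)\,dx.$$
Sums over $\beta$ range over the blocks. Set $\theta:=N^{-0.2}$ and $\xi:=N^{-0.4}$.

Every use of Lemma 2.4 below has $\Lambda=O(\kappa)$. Its error term is therefore $O(\kappa^{-2})\le\gamma$. The deficit in (P2) is also at most $\gamma$.

*Step 1: the total surplus is small.* Define
$$\Gamma:=\frac1m\sum_\beta\sum_{s\in\beta}\mathbb E\bigl[d_\beta(S^{-s})-d_\beta(S)\bigr].$$
Every term is non-negative. Lemma 2.4, (P1) and (P2) give $-U'\ge(1-\gamma)(U+\bar\sigma)+\Gamma-\gamma$. Hence
$$\Psi:=-U'-U+2\gamma\ \ge\ \bar\sigma/2+\Gamma\ \ge\ 0.\tag2$$
Integrate $(e^tU)'=e^t(2\gamma-\Psi)$, using $U(0)=1$ and the assumption $U(1)>1/e-\gamma$. We get $\int_0^1e^t\Psi\le7\gamma$, and so
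$$\int_0^1\Psi\le7\gamma,\qquad\int_0^1\bar\sigma\le14\gamma,\qquad U(t)\ge1-t-7\gamma.\tag3$$

*Step 2: conditioning on most of $O$.* Partition $O$ into *parts*, namely the blocks and the remaining singletons. Let $J$ contain each part with probability $1-\theta$, independently of everything else. For any set $Y$, and for $\beta$ either a block or empty,
$$\theta u(Y)+(1-\theta)w_\beta(Y)-\sigma(Y)\ \le\ \mathbb E\,u\bigl(Y\cup(J\setminus\beta)\bigr)\ \le\ \theta u(Y)+(1-\theta)w_\beta(Y).\tag4$$
For the lower bound, the middle term is at least $u(Y)-(1-\theta)d_{O\setminus\beta}(Y)$, and we apply (1). The upper bound is the sampling inequality of [6], applied to the parts. It states that $\mathbb E\,\varphi(A')\ge\theta\varphi(\emptyset)+(1-\theta)\varphi(A)$ if $\varphi$ is submodular and $A'$ keeps each member of $A$ with probability $1-\theta$.

For a part $P$, put $\hat d_P(Y):=\mathbb E_J\,h(P\mid Y\cup(J\setminus P))\le d_P(Y)$. Bounding $u(Y\cup J)$ by the marginal gains of the omitted parts gives
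$$\theta\sum_P\hat d_P(Y)\ge\mathbb E\,u(Y\cup J)\ge u(Y)-(1-\theta)d_O(Y)=\theta d_O(Y)-\sigma(Y).$$
Therefore
$$\sum_\beta\bigl(d_\beta-\hat d_\beta\bigr)\le\sigma/\theta.\tag5$$

*Step 3: overlap creates surplus.* Let $A_s$ contain the proxy of slot $s$ if $\tau_s\le t$, and be empty otherwise. Define
$$H^{\rm in}:=\sum_\beta\sum_{s\in\beta}\mathbb E\,h\bigl(A_s\mid S^{-s}\cup(J\setminus\beta)\bigr),\qquad H^{\rm out}:=\sum_\beta\sum_{s\in\beta}\mathbb E\,h\bigl(A_s\mid S^{-s}\cup J\cup\beta\bigr).$$
Expanding the marginal gains shows that
$$H^{\rm in}-H^{\rm out}=\sum_\beta\sum_{s\in\beta}\mathbb E\bigl[\hat d_\beta(S^{-s})-\hat d_\beta(S)\bigr].$$

Let $t\le1/2$. The law of $S^{-s}$ is the law of $S$ conditioned on $\tau_s>t$. So any set function $\varphi$ satisfies
$$\sum_{s\in\beta}\mathbb E\bigl[\varphi(S^{-s})-\varphi(S)\bigr]=\mathbb E\bigl[\varphi(S)\Delta_\beta\bigr],\qquad\Delta_\beta:=\frac{|\{s\in\beta:\tau_s>t\}|}{1-t}-|\beta|.$$
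Here $\Delta_\beta\ge-m$, and Hoeffding's inequality gives $\Pr[\Delta_\beta<-\theta m/2]\le e^{-\theta^2m/8}$. Take $\varphi=d_\beta-\hat d_\beta\in[0,m]$, sum over the blocks, and use (5). This yields
$$m\Gamma\ge H^{\rm in}-H^{\rm out}-m\bar\sigma/2-Bm^2e^{-\theta^2m/8}.$$
Since $\theta^2m\ge N^{0.05}$, inequality (2) gives
$$\Psi\ge(H^{\rm in}-H^{\rm out})/m-N^{-2}.\tag6$$

*Step 4: an upper bound on $H^{\rm out}$.* Delete each block slot independently with probability $\xi$. Call the resulting set $\tilde S\subseteq S$, and put $\tilde U:=\mathbb E\,u(\tilde S)$. By Lemma 2.4,
$$-\tilde U'\ge(1-\gamma)\,\mathbb E\bigl[(1-\xi)d_O(\tilde S)+\xi d_{O\setminus R}(\tilde S)\bigr]-\gamma\ge(1-\xi)\tilde U+\xi(U-Q)-2\gamma.$$
The last step uses $d_{O\setminus R}(\tilde S)\ge d_{O\setminus R}(S)\ge u(S)-d_R(S)$.

Thus $G:=\tilde U-U\ge0$ satisfies $G(0)=0$ and $G'\le-G+\xi G+\xi Q+\Psi$. Since $Q\le1+\bar\sigma$, (3) first gives $G=O(\xi)$. Integrating again gives $G\le\xi\Phi+O(\xi^2+\gamma)$.

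Now restore the deleted slots one at a time. Submodularity gives $\xi H^{\rm out}\le\mathbb E[u(\tilde S\cup J)-u(S\cup J)]$. By (4) with $\beta=\emptyset$, the right side is at most $\theta G+\bar\sigma$. Hence
$$H^{\rm out}\le\theta\Phi+O\bigl(\theta\xi+(\gamma+\bar\sigma)/\xi\bigr).\tag7$$

*Step 5: a lower bound on $H^{\rm in}$.* Let $X_\beta$ be the set produced by independent clocks of rate $1/\theta$, one for each type in $\beta$. Put
$$G_\beta:=\mathbb E\,h(X_\beta\mid S),\qquad Z_\beta:=\mathbb E\,h\bigl(X_\beta\mid S\cup(O\setminus\beta)\bigr),\qquad Z:=\sum_\beta Z_\beta.$$
By (1), $\mathbb E\,d_\beta(S\cup X_\beta)\ge\mathbb E\,w_\beta(S)-Z_\beta\ge Q_\beta-\bar\sigma-Z_\beta$. Apply Lemma 2.4 to $S\cup X_\beta$, for which $\mathbb E\,u=U-G_\beta$. Using the definition of $\Psi$, we obtain
$$G_\beta'\ge-G_\beta-\Psi+(Q_\beta-\bar\sigma-Z_\beta)/\theta.$$
Integrate, sum over the blocks, and use (3):
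$$\theta\sum_\beta G_\beta\ge\Phi-\int_0^tZ-O(B\gamma).$$

Applying (4) to both $S$ and $S\cup X_\beta$ gives
$$\mathbb E\,h\bigl(X_\beta\mid S\cup(J\setminus\beta)\bigr)\ge\theta G_\beta+Z_\beta/2-\bar\sigma.$$
The clocks of $\beta$ have $1/\theta$ times the arrival intensity of its slots. By submodularity, the left sides therefore sum to at most $H^{\rm in}/\theta$. Hence
$$H^{\rm in}\ge\theta\Phi+\frac\theta2Z-\theta\int_0^tZ-O\bigl(\theta B(\gamma+\bar\sigma)\bigr).\tag8$$

*Step 6: $Z$ is large.* Let $X^*_\beta$ be the union of $M:=\lceil32\theta B/\mu^2\rceil$ independent copies of $X_\beta$. The quantity $\mathbb E\,d_\beta(X_\beta^*)$ is non-increasing in $t$. Lemma 2.4 for these clocks alone thus gives $1\ge(Mt/\theta)\,\mathbb E\,d_\beta(X^*_\beta)-\gamma$. By (1) and submodularity,
$$Q_\beta-\bar\sigma\le\mathbb E\,w_\beta(S)\le MZ_\beta+\mathbb E\,d_\beta(X_\beta^*)\le MZ_\beta+\frac{2\theta}{Mt}.$$

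Let $t\in[\mu/4,\mu/2]$. By (P3) and (3), $Q\ge\mathbb E\,h(R\mid S)\ge\mu/2-7\gamma$. Summing over the blocks gives $MZ\ge\mu/4-7\gamma-B\bar\sigma$. Hence
$$M\int_0^{\mu/2}Z\ge\mu^2/16-O(B\gamma)\ge\mu^2/32.$$
As $M\le33\theta B/\mu^2$, we conclude that
$$\theta\int_0^{\mu/2}Z\ge\frac{\mu^4}{1056B}.\tag9$$

*Step 7: the contradiction.* Subtract (7) from (8), so that $\Phi$ cancels, and integrate over $[0,\mu/2]$. By (3), the error terms total $O(\theta B\gamma+\theta\xi+\gamma/\xi)=O(N^{-0.6})=o(1/B)$. Using (9),
$$\int_0^{\mu/2}(H^{\rm in}-H^{\rm out})\ge\frac\theta4\int_0^{\mu/2}Z-o(1/B)\ge(1-o(1))\frac{\mu^4}{4224B}.$$
Since $mB=(1+o(1))N$, inequalities (3) and (6) give $7\gamma\ge(1-o(1))\mu^4/(4224N)$. For large $k_0$, this contradicts the definition of $\gamma$. □

*Proof of Theorem 2.3.* Take the plan from Lemma 2.5. By (P4), $S_1$ is feasible except with probability $N^{-2}$. Since $h\le1$, Lemma 2.6 shows that some feasible outcome has $h$-value at least $1-1/e+\gamma-N^{-2}\ge1-1/e+\gamma/2$. PS records this set. As $N\le k_0k$, we may take $c_0:=\mu^4/(80000k_0)$.

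Every set $C$ has at most $kT$ elements. A call therefore makes $O(2^{kT}n)$ queries and finds at most $(T+1)^{2^{kT}}$ signatures. The recursion has depth $T$, which gives the query bound. □

### 2.3 Table Hedge

To reach $\alpha^*$ itself, we dualize the search for the hardest table. Matching an algorithm to an optimized family of hard instances is in the spirit of Raghavendra [12]. The concave correction below follows a device of Vondrák [15].

Fix a profile $\pi$ and an integer $L>k$, and put $K:=4kL$. Let $\mathcal G_L$ be the polytope of $[0,1]$-valued functions on patterns with $|x|+|I|\le L$ that satisfy (T1) there. We do not impose (T2).

**Lemma 2.7.** *There are a distribution $\lambda$ on $F(\pi)$ and a distribution $\nu$ on triples $(x,i,s)$, with $|x|<L$, $i\in[p]$ and $s=\pm1$, such that every $g\in\mathcal G_L$ satisfies*
$$\mathbb E_\lambda\,g(x,\emptyset)+K\,\mathbb E_\nu\bigl[s\bigl(g(x,\{i\})-g(x+\mathbf 1_i,\emptyset)\bigr)\bigr]\ge\alpha(\pi)-k/L.$$

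*Proof.* Fix $g\in\mathcal G_L$, and let $\delta$ be its largest absolute violation of (T2). We repair $g$ into a table.

First replace each $g(x,\{i\})$ by $g(x+\mathbf 1_i,\emptyset)$. First differences are now at least $-2\delta$, and second differences are at most $4\delta$. Next, add
$$\phi(z):=z/L+2\delta z(2L-z)$$
to the value of every set of size $z\le L$. The first differences of $\phi$ are at least $2\delta$, and its second differences equal $-4\delta$. So the result is monotone and submodular. It is at least $1$ at $(0,[p])$ and on all sets of size $L$.

Finally, truncate at $1$ and give all larger sets the value $1$. Truncation preserves monotone submodularity. For $|S|\ge L-1$, the submodular inequality for $S\cup\{e\}$ and $S\cup\{e'\}$ holds because both sets have value $1$. We have obtained a table, so
$$\max_{x\in F(\pi)}g(x,\emptyset)+K\delta+k/L\ge\alpha(\pi).$$
Thus each $g$ admits a pair $(\lambda,\nu)$ satisfying the claim. The expression is bilinear on compact convex sets, so the minimax theorem gives one pair that works for all $g$. □

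The pair $(\lambda,\nu)$ solves a finite linear program that does not involve $f$. Every table restricts to a member of $\mathcal G_L$, so the value of this program lies in $[\alpha(\pi)-k/L,\alpha(\pi)]$. In particular, $\alpha(\pi)$ can be computed to any accuracy.

A *box* is a tuple $(V_1,\dots,V_p)$ of non-empty subsets of $V$ whose maximum costs form a profile $\pi$. It *covers* $O$ if we can write $O=\{o_1,\dots,o_p\}$ with $o_i\in V_i$.

Algorithm 2 runs one exponential-weights learner per position, as Streeter and Golovin [13] do. Our learners are rewarded according to $\nu$. An *$x$-sample* is the union of $x_i$ independent draws from each current distribution $\omega_i$.

**Algorithm 2** Table Hedge (TH)

```
Input: a box (V_1, …, V_p) with profile π, and ε ∈ (0,1)
1: L ← ⌈k/ε⌉; K ← 4kL; T ← ⌈2(Kk/ε)² ln n⌉; η ← √(2 ln n / T)
2: compute (λ, ν) from Lemma 2.7
3: for each v ∈ {(1 + jε)·f_max : j = 0, …, ⌊k/ε⌋} do
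4:     h ← min{1, f/v}; ω_i ← uniform on V_i, for every i
5:     repeat T times
6:         draw x' from λ and record an x'-sample
7:         draw (x, i, s) from ν and an x-sample A
8:         multiply ω_i(e) by exp(η·s·h(A ∪ {e})) for all e ∈ V_i; normalize
9: return the best set recorded
```

**Theorem 2.8.** *TH returns a feasible set and makes $\mathrm{poly}(k/\varepsilon)\log n\cdot\sum_i|V_i|$ queries. If the box covers $O$, its ratio is at least $\alpha(\pi)-3\varepsilon$.*

*Proof.* Recorded sets are feasible because $x'\in F(\pi)$. The query bound is immediate.

Consider a value $v\in[(1-\varepsilon)f(O),f(O)]$ in line 3. Condition on the history before round $t$, and define
$$g_t(x,I):=\mathbb E\,h\bigl(A\cup\{o_i:i\in I\}\bigr),\qquad A\text{ an }x\text{-sample}.$$
This amounts to mapping ordinary elements to independent draws and hidden elements to the $o_i$. Composing $h$ with any map of elements preserves monotone submodularity, and so does averaging. Hence $g_t\in\mathcal G_L$.

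In round $t$, learner $i$ has the reward function $s\,h(A\cup\{e\})$, and the other learners have reward zero. Let $\mathrm{reg}_t$ be the total reward of $o_1,\dots,o_p$ minus the learners' total mean reward. Its conditional expectation is the $\nu$-expectation in Lemma 2.7, with $g=g_t$. So the set $C_t$ recorded in round $t$ satisfies
$$\mathbb E\,h(C_t)\ge\alpha(\pi)-\varepsilon-K\,\mathbb E\,\mathrm{reg}_t.$$

For any reward sequence in $[-1,1]$ on at most $n$ actions, exponential weights with this $\eta$ has regret at most $\sqrt{2T\ln n}$ [3, Theorem 2.2]. Thus $\sum_t\mathrm{reg}_t\le k\sqrt{2T\ln n}\le\varepsilon T/K$. The average of $\mathbb E\,h(C_t)$ is therefore at least $\alpha(\pi)-2\varepsilon$. The claim follows from $f\ge vh$. □

### 2.4 Cost Ratio Aware Algorithm

It remains to cover $O$ by boxes of small total size. We use two covers.

*Value cover.* Suppose the costs take at most $D$ values. For each profile $\pi$ formed from these values, take $V_i:=\{e:c(e)=\pi_i\}$. This gives at most $(D+1)^k$ boxes, one of which covers $O$.

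*Pair cover.* Suppose $b<3$, so that $|O|\le2$. Sort the elements by cost as $e_1,\dots,e_n$. For each $i$, the indices $j$ with $c(e_i)+c(e_j)\le b$ form a prefix. Split it into at most $1+\log_2n$ dyadic intervals. For each interval $I$ that is used, take the box
$$\bigl(\{e_i:I\text{ is used for }i\},\ \{e_j:j\in I\}\bigr).$$
Add the box $(V)$. These boxes cover every non-empty feasible set and have total size $O(n\log n)$.

**Algorithm 3** CRA⁺

```
Input: ε, D
1: normalize (c, b); S ← PS
2: if b < 3 then 𝓑 ← the pair cover
3: else if the costs take at most D values then 𝓑 ← the value cover
4: else 𝓑 ← ∅
5: return the best of S and the outputs of TH(box, ε/3) over all boxes in 𝓑
```

Theorems 2.1, 2.3 and 2.8 and Lemma 2.2 now give the main theorem. The lower bound on $\alpha^*$ follows by applying Theorem 2.1 to PS.

**Theorem 2.9.** *Fix $1\le r\le b$ and $\varepsilon\in(0,1)$, and let $k=\lfloor b\rfloor$. The constant $c_0>0$ is absolute. The constants in the query bounds depend on $b$ and $\varepsilon$.*

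1. *For arbitrary costs, line 1 of CRA⁺ is deterministic, makes $O(n)$ queries, and achieves the ratio $1-1/e+c_0/k$.*
2. *If $b<3$, CRA⁺ achieves $\alpha^*(r,b)-\varepsilon$ in expectation with $O(n\log^2n)$ queries. If $b\ge3$ and the costs take at most $D$ values, it does so with $O(D^kn\log n)$ queries.*
3. *No randomized algorithm with $o(n^2)$ queries achieves $\alpha^*(r,b)+\varepsilon$, even with at most $k+2$ distinct costs. Moreover,*
$$1-\frac1e+\frac{c_0}k\ \le\ \alpha^*(r,b)\ \le\ 1-\frac1e+\frac1{ek}.$$

## 3 Evaluating the Threshold

The constants above are far too large for experiments, so we evaluate $\alpha^*$ analytically. We first show that the cost ratio matters.

**Lemma 3.1.** *If $r\le b/k$, then $\alpha^*(r,b)=1-(1-1/k)^k$. If $r>b/k$ and $b>k\ge2$, then $\alpha^*(r,b)<1-(1-1/k)^k$.*

*Proof.* In the first case the constraint is $|S|\le k$. Greedy achieves $1-(1-1/k)^k$ with $O(kn)$ queries [11], so Theorem 2.1 and Lemma 2.2 give equality.

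In the second case take the length-$k$ profile $\pi=(\min\{r,b-k+1\},1,\dots,1)$. Then $k\mathbf 1_1\notin F(\pi)$. Define
$$\psi(x):=\begin{cases}1-k^{|x|}&\text{if }|x|\le k\text{ and }x=|x|\mathbf 1_1,\\ 1&\text{for all other }x\text{ with }|x|\le k,\\ 1-k^k&\text{if }|x|>k.\end{cases}$$
Let $q:=1-1/k$ and $u(x):=q^{|x|}(1+\eta\psi(x))$ for a small $\eta>0$. Since $\frac1k\sum_i\psi(x+\mathbf 1_i)\le\psi(x)$, we have
$$\sum_i\bigl(u(x)-u(x+\mathbf 1_i)\bigr)\ge u(x).\tag{10}$$
Set $g(x,[k]):=1$, and for $I\ne[k]$ set
$$g(x,I):=1-u(x)+\sum_{i\in I}\bigl(u(x)-u(x+\mathbf 1_i)\bigr).$$

Property (T2) and the normalization are clear. We check the first and second differences at each pattern $(x,I)$.

- If $I=[k]$, they all vanish.
- The second difference for two hidden elements is zero unless they complete $[k]$. In that case it is non-positive by (10).
- All remaining inequalities are strict for the table $g_0$ of Lemma 2.2. For $|x|>k$ they persist because $1-g$ is a positive multiple of $1-g_0$. The finitely many with $|x|\le k$ persist for small $\eta$.

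So $g$ is a table. For small $\eta$, every $x\in F(\pi)$ has $u(x)>q^k$. □

Next we consider the region used in the hardness argument of [4]. Here Theorem 2.9 gives the exact threshold for arbitrary costs.

**Lemma 3.2.** *If $2<b<3$ and $\lfloor b/r\rfloor=1$, then*
$$0.7040<\tfrac{69}{98}\le\alpha^*(r,b)\le\tfrac{55}{78}<0.7052.$$

*Proof.* For a table with two types, write $u_{ij}:=1-g((i,j),\emptyset)$. Then $u_{00}=1$ and $u\ge0$. The decrements of $u$ in both directions are non-negative and non-increasing in both indices. Submodularity for the two hidden elements gives
$$u_{i+1,j}+u_{i,j+1}\le u_{ij}.\tag{11}$$
Conversely, any array with these properties defines a table through (T2) and $g(x,\{1,2\}):=1$.

*Upper bound.* Take $\pi=(1,\min\{r,b-1\})$. The maximal vectors of $F(\pi)$ are $(2,0)$ and $(1,1)$. Let $78u_{ij}$ be given by the following array, with all other entries zero.

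| | $i=0$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $j=0$ | 78 | 46 | 23 | 9 | 3 | 1 |
| $j=1$ | 32 | 23 | 14 | 6 | 2 | 0 |
| $j=2$ | 9 | 7 | 5 | 3 | 1 | 0 |

It has all the required properties, and $u_{20}=u_{11}=23/78$.

*Lower bound.* Profiles of length one have $\alpha(\pi)=1$. For a profile with $\pi_1\le\pi_2$, both $(2,0)$ and $(1,1)$ lie in $F(\pi)$. Convexity of rows and columns gives $4u_{32}\le u_{02}+3u_{42}$ and $3u_{32}\le u_{30}+2u_{33}$. Together with $u_{42}+u_{33}\le u_{32}$, these imply $11u_{32}\le2u_{02}+3u_{30}$. We continue with convexity and (11):

- From $3u_{22}\le u_{02}+2u_{32}$ we get $11u_{22}\le5u_{02}+2u_{30}$.
- From $2u_{21}\le u_{20}+u_{22}$, $u_{02}\le u_{01}-u_{11}$ and $u_{30}\le u_{20}-u_{21}$ we get $24u_{21}\le13u_{20}+5u_{01}-5u_{11}$.
- From $2u_{11}\le u_{01}+u_{21}$ we get $53u_{11}\le29u_{01}+13u_{20}$.
- From $u_{01}\le1-u_{10}\le1-u_{20}-u_{11}$ we get $82u_{11}+16u_{20}\le29$.

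Hence $\min\{u_{11},u_{20}\}\le29/98$. □

## 4 Conclusion

For every fixed cost ratio and budget, the best ratio for SMK with subquadratically many queries is $1-1/e+\Theta(1/b)$. A deterministic combinatorial algorithm attains this order with linearly many queries, although its constants are impractical. With $n^{o(1)}$ distinct costs, or with $b<3$, the exact randomized threshold is $\alpha^*(r,b)$, and $n^{1+o(1)}$ queries suffice to approach it.

We have not shown that $\alpha^*$ can be approached deterministically in general, or with arbitrary costs when $b\ge3$. Both questions remain open, as does a polynomial dependence on $b$ in Theorem 2.3.
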